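# Beyond Coordinate-wise Validity: Low-Order Interactions Determine Mask-Conditional Coverage under Nonignorable Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

With $d$ covariates that may be missing, a test point usually has a missingness pattern, or mask, that never occurred in calibration. If the data are also missing not at random (MNAR), existing guarantees for such a mask depend on a density ratio, an ordering of the scores, or an uncontrolled representation error. We show that the marginal law of the mask can take their place. Suppose that this law is spectrally independent and that each covariate has a small chance of being lost by accident, and hide a small random fraction of the covariates from the predictor. Then, for every score and every dependence of the missingness on the covariates and label, mask-conditional coverage is within $O(k^{-1/2})$ of a degree-$k$ polynomial in the mask, in $L^2$ and uniformly in $d$. Hence exact coverage conditional on every $k$ mask coordinates implies approximate coverage conditional on the whole mask. At any fixed accuracy, least squares calibrates almost all masks with polynomial time and sample size, without knowing the mask law or the mechanism. An embedding built from the mask law reaches accuracy $\varepsilon$ with $d^{O(\log(1/\varepsilon))}$ samples, and this order of exponent is optimal. The main tool is an extension of the noise-operator inequality of Boolean analysis to dependent distributions.

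## 1 Introduction

A prediction set reports the labels that are plausible for a given record. Conformal prediction turns any fitted model into sets that contain the label with probability $1-\alpha$, averaged over all records. When records are incomplete, this average can conceal poor coverage for those that lack particular measurements.

Let $M\in\{0,1\}^d$ mark the missing covariates. Zaffran et al. (2023) proposed to require coverage conditionally on $M$. There are $2^d$ masks, so in high dimension the test mask is typically new. With no assumptions, a method that is valid on rare masks must be uninformative on them (Zaffran et al., 2024). The MNAR case looks especially difficult, since the laws of the data given two different masks can be almost mutually singular. We therefore ask: *can polynomially many calibration points give valid and informative sets on unseen masks, when nothing is known about how the missingness depends on the data?*

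Missing data augmentation handles data missing completely at random (MCAR) (Zaffran et al., 2023, 2024). For other mechanisms, Fan et al. (2025) use a density ratio, and Moayedikia (2026) assumes that score quantiles are ordered along nested masks. Fan et al. (2026) obtain coverage conditional on any one coordinate being missing, under every mechanism, and point out that this does not imply mask-conditional coverage. Their bound for a full mask contains a representation error, which makes it vacuous for all but a few masks (Remark 3.7). Appendix A discusses earlier work further.

**Our contribution.** The indicators of individual masks are orthogonal, so no small embedding approximates many of them. We approximate the coverage probability instead, as a function of the mask. Its complexity turns out to be controlled by the law of $M$ alone, and $M$ is always observed.

(1) **From a few coordinates to the whole mask.** For weakly dependent masks, we bound the representation error of two explicit embeddings. The bounds are uniform over the dimension, the score, and the dependence between missingness and data (Theorem 3.4).

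(2) **Calibration on unseen masks under MNAR.** A model-free method runs in polynomial time at any fixed accuracy. With a model for the mask law, $d^{O(\log(1/\varepsilon))}$ samples suffice (Theorem 3.6 and Remark 3.8).

(3) **Lower bounds.** Even for self-masking of independent covariates, $d^{\Omega(\log(1/\varepsilon))}$ samples are necessary. Removing any one of our three hypotheses makes the sample size exponential (Theorem 3.9 and Proposition 3.10).

## 2 Background

Let $X$ be the complete covariate vector and $Y$ the label. We identify the mask with the observed set $O=\{j\in[d]:M_j=0\}$ and write $\mu(A)=\mathbb P(O=A)$. The vector $X_A$ is $X$ with the coordinates outside $A$ replaced by NA. Covariates that are never missing may be appended to every $X_A$ and are not counted in $d$. The calibration data are $n$ i.i.d. copies of $(X_O,Y)$.

The score $S(x,y)$ is fitted on a separate split and is otherwise arbitrary. We round it up to a grid and index its values by $0,\dots,N$. For the conformalized quantile regression score, rounding a threshold within the range of the grid adds at most two grid steps to the interval.

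Fix a small $\delta\in(0,1)$. Before scoring a record, we delete each element of $O$ independently with probability $\delta$, and call the remaining set $T$. A threshold function $q$ gives the prediction set
$$\hat C_\alpha=\{y:S(X_T,y)\le q(O)\}.$$
Coverage is always conditional on the *original* mask. Put $F_A(s)=\mathbb P(S(X_T,Y)\le s\mid O=A)$ and
$$\operatorname{err}_A(s)=\big(1-\alpha-F_A(s)\big)_++\big(F_A(s-1)-(1-\alpha)\big)_+,\qquad R(\hat q)=\mathbb E\operatorname{err}_O(\hat q(O)).$$
The expectation is over the calibration data and the test mask.

The first term of the error is the coverage shortfall. The second penalizes a threshold that is larger than necessary. Thus $\operatorname{err}_A(s)=0$ exactly when $s$ is a $(1-\alpha)$-quantile of the score under mask $A$, and a small risk $R$ expresses both validity and informativeness.

## 3 Methodology

**Assumption 3.1 (accidental loss).** There is a random set $\Omega\subseteq[d]$, whose dependence on $(X,Y)$ is arbitrary, such that $O$ is obtained by deleting each element of $\Omega$ with probability $\eta\in(0,1)$. The deletion coins are independent of each other and of $(X,Y,\Omega)$.

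Here $\Omega$ is the outcome of any MCAR, missing at random (MAR) or MNAR mechanism. The assumption also holds whenever the mask coordinates are independent given the data and some latent variables, with missing probabilities at least $\eta$.

Let $U_1,\dots,U_d$ be independent uniform variables on $[0,1]$, independent of $(X,Y,\Omega)$. Define $O_t=\{j\in\Omega:U_j\le t\}$. We may take $O=O_{1-\eta}$.

**Assumption 3.2 (spectral independence).** There is $L\ge1$ such that, for all $t\in(0,1)$, all $A$ with $\mathbb P(O_t=A)>0$ and all $a\in\mathbb R^d$,
$$\operatorname{Var}\Big(\sum_{j\notin A}a_j\mathbf 1\{j\in\Omega\}\,\Big|\,O_t=A\Big)\le L\sum_{j\notin A}a_j^2\,\mathbb P(j\in\Omega\mid O_t=A).$$

This is a version of the weak-dependence condition of Anari et al. (2020), and Section 4 gives examples. Since $\mathbb P(I\subseteq O)=(1-\eta)^{|I|}\mathbb P(I\subseteq\Omega)$, it is a property of $\mu$ and $\eta$. It places no restriction on the law of $(X,Y)$ given $\Omega$. Our bounds depend on $(L,\eta,\delta)$ only through
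$$\tau=L\,\eta^{1-L}\Big(\frac1\eta+\frac1\delta-1\Big).$$

We use two linear spaces of functions of the mask:
$$\mathcal P_k=\operatorname{span}\big\{A\mapsto\mathbf 1\{I\subseteq A\}:|I|\le k\big\},$$
$$\mathcal G_k=\operatorname{span}\Big\{A\mapsto\mathbf 1\{A\cap I=I'\}\frac{\mu(A\cup I)}{\mu(A)}:I'\subseteq I,\ |I|\le k\Big\}.$$
The first is the space of polynomials of degree at most $k$, and $\dim\mathcal P_k\le(d+1)^k$. We call the second the *odds embedding*, and $\dim\mathcal G_k\le(2d+1)^k$. If the mask coordinates are independent, then $\mathcal G_k\subseteq\mathcal P_k$.

**Fitting via least squares.** Let $\mathcal G$ be one of these spaces. Draw a set $T^i$ for each calibration point and compute $S^i=S(X^i_{T^i},Y^i)$. For each $0\le s<N$, regress $\mathbf 1\{S^i\le s\}$ on $O^i$ by least squares over $\mathcal G$. Clip the fit to $[0,1]$ and call it $\hat F_A(s)$. Set $\hat F_A(N)=1$ and
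$$\hat q_{\mathcal G}(A)=\min\{s:\hat F_A(s)\ge1-\alpha\}.$$

### 3.1 $\mathsf{Cond}: M_I=m_I$, for all $|I|\le k$

Under a product measure, noise damps the high-degree part of a function exponentially. The usual proof diagonalizes the noise operator in the Fourier basis. Dependent masks generally have no such basis, but the conclusion still holds.

**Theorem 3.3.** Suppose Assumption 3.2 holds. Let $0<t_0<t_1<1$, and let $\varphi$ satisfy $\mathbb E[\varphi(O_{t_1})p(O_{t_1})]=0$ for all $p\in\mathcal P_k$. Then
$$\mathbb E\Big[\big(\mathbb E[\varphi(O_{t_1})\mid O_{t_0}]\big)^2\Big]\le\exp\Big(-(k+1)\int_{t_0}^{t_1}\frac{(1-t)^{L-1}}{t}\,dt\Big)\,\mathbb E[\varphi(O_{t_1})^2].$$

For $L=1$ the factor is $(t_0/t_1)^{k+1}$. This is sharp, as one sees from independent elements whose probabilities tend to zero.

**Proof sketch.** Let $u(t)$ be the left side with $t_0=t$, and consider the frequency $\nu(t)=tu'(t)/u(t)$. Orthogonality to $\mathcal P_k$ makes $u$ vanish to order $k+1$ at zero, so $\nu(0+)\ge k+1$. A second-derivative identity shows that $\nu(t)/(1-t)^{L-1}$ is nondecreasing. Integration gives the result. The proof is in Appendix C.1.

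**Theorem 3.4 (representation error).** Suppose Assumptions 3.1 and 3.2 hold. Let $f$ be any measurable function with values in $[0,1]$, and put $c(A)=\mathbb E[f(X_T,Y)\mid O=A]$. For every $d\ge1$ and $k\ge0$,
$$\min_{p\in\mathcal P_k}\|c-p\|^2_{L^2(\mu)}\le\frac{\tau}{k+1},\qquad\min_{p\in\mathcal G_k}\|c-p\|^2_{L^2(\mu)}\le\frac14e^{-(k+1)/\tau}.$$

The proof is in Appendix C.2.

**Corollary 3.5.** Under the same assumptions, let $C$ be a fixed set-valued predictor. Suppose $\mathbb P(Y\in C(X_T)\mid M_I=m_I)=1-\alpha$ for all $|I|\le k$ and all $m_I$ of positive probability. Then
$$\mathbb E\Big[\big(\mathbb P(Y\in C(X_T)\mid M)-(1-\alpha)\big)^2\Big]\le\frac\tau{k+1}.$$

Indeed, the hypothesis says that the projection of the coverage function on $\mathcal P_k$ is the constant $1-\alpha$.

### 3.2 $\mathsf{Cond}: M=m$, including unseen masks

**Theorem 3.6.** Suppose Assumptions 3.1 and 3.2 hold. There is a universal constant $C$ such that, for every score and all $n,d,k$,
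$$R(\hat q_{\mathcal P_k})\le\sqrt{\frac{8N\tau}{k+1}}+C\sqrt{\frac{N(d+1)^k\log(en)}n},$$
$$R(\hat q_{\mathcal G_k})\le\sqrt{2N}\,e^{-(k+1)/(2\tau)}+C\sqrt{\frac{N(2d+1)^k\log(en)}n}.$$
If the mask coordinates are independent, the second bound also holds for $\hat q_{\mathcal P_k}$.

The proof is in Appendix D. For fixed $N$ and $\tau$, risk $\varepsilon$ is reached with $d^{O(1/\varepsilon^2)}$ samples when nothing else is known. It is reached with $d^{O(\log(1/\varepsilon))}$ samples when $\mu$ is known. Neither method imputes a value or estimates the mechanism.

**Remark 3.7 (comparison with approximating indicators).** The coverage bound in Theorem 3.7 of Fan et al. (2026) is positive only if $\mathbf 1\{O=A\}/\mu(A)$ lies at $L^2$-distance less than $1$ from their feature space. Let $\Pi$ be the projection onto that space, $D$ its dimension, and $e_A=\mathbf 1\{O=A\}/\sqrt{\mu(A)}$. The condition reads $\|\Pi e_A\|^2>1-\mu(A)$. The $e_A$ are orthonormal, so $\sum_A\|\Pi e_A\|^2\le D$, and at most $D$ masks qualify. Theorem 3.6 controls all masks outside a set of small probability, and there may be exponentially many of them.

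**Remark 3.8 (a model for the mask law suffices).** Suppose $\eta$ is known, and the law of $\Omega$ is within total variation $\zeta$ of one of $\mathcal N$ given laws satisfying Assumption 3.2. Minimize the squared error over the union of their odds embeddings, clipped to $[0,1]$. Appendix D shows that
$$R^2\le CN\Big(e^{-(k+1)/\tau}+\zeta+\frac{\big((2d+1)^k+\log\mathcal N\big)\log(en)}n\Big).$$

### 3.3 Lower bounds

Write $\bar\alpha=\min\{\alpha,1-\alpha\}$. Let $X$ be uniform on $\{0,1\}^d$ and let $\Omega=\{j:X_j=1\}$, so that low values are never recorded. Let $Y\in\{0,1\}$ and $S(x,y)=y$. This self-masking model satisfies both assumptions with $L=1$.

**Theorem 3.9.** In this model, for $1\le k\le d$, every possibly randomized rule $\hat q$ satisfies
$$\sup_{P_{Y\mid X}}R(\hat q)\ge\frac{\bar\alpha}2\left[\frac1e\Big(\frac{1-\eta}{1+\eta}\Big)^k-\sqrt{\frac{2n\log2}{\binom dk}}\right].$$

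Take the largest $k$ with $\bar\alpha\big(\frac{1-\eta}{1+\eta}\big)^k\ge4e\varepsilon$. Then $R\le\varepsilon$ forces $n\ge\varepsilon^2\binom dk$, although the mechanism and the covariate law are both known.

Now let $L=1$ and $\eta\le\min\{\delta,1/2\}$, let $\mu$ be known, and fix $N$ and $\alpha$. For small $\varepsilon$, Theorems 3.6 and 3.9 identify the minimax sample size, as $d\to\infty$, as
$$n=d^{\,\Theta(\eta^{-1}\log(1/\varepsilon))}.$$

**Proposition 3.10.** Make any one of the following changes: (i) allow $\eta=0$; (ii) drop Assumption 3.2; (iii) set $\delta=0$. Then there is $c_0>0$ such that, for all large $d$, some score makes the worst-case risk of every rule at least $\bar\alpha/4$ whenever $n\le e^{c_0d}$.

The proofs are in Appendices C.3 and C.4.

## 4 Examples

**Self-masking and dependent masks.** In the next result, $V=X$ gives self-masking of all covariates with arbitrary masking functions. Taking $V_j=\mathbf 1\{j\in\Omega\}$ gives pattern-mixture models with an arbitrary law of $(X,Y)$ given $\Omega$.

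**Proposition 4.1.** Suppose the events $\{j\in\Omega\}$ are independent given a vector $V$, and the probability of the $j$th event depends only on $V_j$. Then Assumption 3.2 holds in each of the following cases.

(a) The coordinates of $V$ form independent blocks of size at most $L$, with arbitrary dependence inside each block.

(b) $V\in[-1,1]^d$ has law proportional to $e^{v^\top Jv/2}\prod_j\omega_j(dv_j)$, for arbitrary finite measures $\omega_j$ and a symmetric $J$ with $\beta=\lambda_{\max}(J)-\lambda_{\min}(J)<1$. Here $L=1/(1-\beta)$.

Case (b) includes Ising models and truncated Gaussians with dense interactions. The proof is in Appendix C.5.

**Latent classes.** Suppose Assumption 3.2 holds conditionally on each value of a class $W\in[\Lambda]$, such as a hospital, and that the accidental losses are independent of $(X,Y,\Omega,W)$. Use the features
$$\mathbf 1\{A\cap I=I'\}\,\mathbb P(W=w,\,O=A\cup I)/\mu(A).$$
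These are the odds features of class $w$, multiplied by $\mathbb P(W=w\mid O=A)$. The function $c$ is the same weighted average of its class-wise versions. By Jensen's inequality, the exponential bound of Theorem 3.4 is unchanged, and the dimension grows by a factor $\Lambda$. The masks may now be strongly correlated.

## 5 Conclusion and future work

For weakly dependent masks subject to accidental loss, nonignorable missingness does not cause an exponential sample size. Coverage conditional on the full mask is determined, to any fixed accuracy, by interactions whose order does not depend on the dimension.

**Limitations.** The guarantees are approximate, are averaged over masks, and concern the score after deletion. The exponents are large when $\eta$ or $\delta$ is small or $L$ is large, and we report no experiments. For a completely unknown dependent mask law, the optimal exponent lies between the orders $\log(1/\varepsilon)$ and $1/\varepsilon^2$. We have not determined it.

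# Appendix

## A Related Work

**Prediction sets with missing values.** Zaffran et al. (2023, 2024) obtain mask-conditional guarantees under MCAR. Their nested variant already hides some observed covariates of the test point. Fan et al. (2025) reweight imputed and re-masked calibration points, so their accuracy rests on an estimated density ratio. Moayedikia (2026) pools calibration points whose observed sets lie inside the test set, assuming an ordering of score quantiles. For independent masks with a fixed missing rate, such points are exponentially rare. These methods give guarantees for each mask separately, whereas ours is an average over masks. Our starting point is the gap between the coordinate-wise and full-mask results of Fan et al. (2026).

**Conditional guarantees.** Gibbs et al. (2025) enforce coverage against a chosen linear class, and Areces et al. (2024) give lower bounds in terms of its dimension. We identify small classes that suffice for the full mask. Inverting a fitted conditional distribution function is standard; see Chernozhukov et al. (2021).

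**Low-degree approximation.** Learning by polynomial regression goes back to Linial et al. (1993). For product measures, Theorem 3.3 is classical (O'Donnell, 2014). Beyond products, Chandrasekaran et al. (2026) approximate shallow circuits under graphical models with spatial mixing, and Bizeul and Klartag (2025) study Lipschitz functions under log-concave laws. The process $O_t$ underlies the field dynamics of Chen et al. (2021) and a localization scheme of Chen and Eldan (2022). Inequalities like the case $k=0$ of Theorem 3.3 are known from that work. The new point is the factor $k+1$ in the exponent.

The frequency method goes back to Agmon and Nirenberg (1967). Our closest model is Klartag and Putterman (2023), who prove monotonicity of a Rayleigh quotient along Gaussian convolutions of a log-concave measure. Identity (9) below is a Bochner-type identity of the kind used by Boudou et al. (2006).

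## B Analysis of computational complexity

Let $D$ be the number of features. The $N$ regressions share one design matrix. Once it is formed, fitting takes $O(nD^2+D^3+NnD)$ arithmetic operations. A test threshold needs one feature vector and $O(ND)$ operations. An odds feature requires one ratio of values of $\mu$, so no normalizing constant is needed. The minimization in Remark 3.8 is not convex, and we claim only its sample complexity.

## C Proofs

### C.1 Proof of Theorem 3.3

*Step 1: The process $O_t$.* Let $\mu_t$ be the law of $O_t$, with $O_1=\Omega$. For $0<t<1$, its support is the family of all subsets of possible values of $\Omega$, which does not depend on $t$. For $t<t'\le1$ and $A\subseteq B$,
$$\mathbb P(O_t=A,\,O_{t'}=B)=\mu_{t'}(B)\,(t')^{-|B|}\,t^{|A|}(t'-t)^{|B|-|A|}.\tag{1}$$
Summing over $B\supseteq A\cup I$ gives
$$\mathbb P(I\subseteq O_{t'}\mid O_t=A)=\Big(\frac{t'-t}t\Big)^{|I\setminus A|}\frac{\mu_t(A\cup I)}{\mu_t(A)}.\tag{2}$$

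Write $A+j$ and $A-j$ for adding and removing $j$. For distinct $i,j\notin A$, define
$$\lambda_j(A)=\frac{\mu_t(A+j)}{t\,\mu_t(A)},\qquad\lambda_{ij}(A)=\frac{\mu_t(A+i+j)}{t^2\mu_t(A)}=\lambda_i(A)\lambda_j(A+i).$$
Set these to zero if an index lies in $A$ or if $i=j$. Terms with a zero coefficient are omitted from all sums.

By (2) with $t'=1$, the conditional covariance of $\mathbf 1\{i\in\Omega\}$ and $\mathbf 1\{j\in\Omega\}$ is
$$(1-t)^2(\lambda_{ij}-\lambda_i\lambda_j)+(1-t)\lambda_j\mathbf 1\{i=j\}.$$
Assumption 3.2 therefore says that
$$\sum_{i,j}(\lambda_{ij}-\lambda_i\lambda_j)a_ia_j\le\frac{L-1}{1-t}\sum_j\lambda_ja_j^2.\tag{3}$$

*Step 2: Evolution equations.* For $t\le t_1$, put $\varphi_t(A)=\mathbb E[\varphi(O_{t_1})\mid O_t=A]$ and $u(t)=\mathbb E\varphi_t(O_t)^2$. Define
$$w_j(A)=\varphi_t(A+j)-\varphi_t(A),\qquad w_{ij}(A)=w_j(A+i)-w_j(A)=w_{ji}(A).$$
By (1), both $Z_A=t^{-|A|}\mu_t(A)$ and $Z_A=t^{-|A|}\mu_t(A)\varphi_t(A)$ solve $\partial_tZ_A=-\sum_{i\notin A}Z_{A+i}$. The quotient rule gives
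$$\partial_t\varphi_t=-\sum_i\lambda_iw_i,\qquad\partial_t\lambda_j=-\sum_i(\lambda_{ij}-\lambda_i\lambda_j).\tag{4}$$
Applying the first equation at $A+j$ and at $A$ yields
$$\lambda_j\,\partial_tw_j=-\sum_i\lambda_{ij}(w_i+w_{ij})+\lambda_j\sum_i\lambda_iw_i.\tag{5}$$
The equation for $Z_A$ also gives
$$\partial_t\mu_t(A)=\sum_{j\in A}\mu_t(A-j)\lambda_j(A-j)-\mu_t(A)\sum_i\lambda_i(A).$$
Hence, for any $h_t(A)$ that is differentiable in $t$,
$$\frac d{dt}\mathbb Eh_t(O_t)=\mathbb E(\mathcal Lh_t)(O_t),\qquad\mathcal Lh(A)=\partial_th(A)+\sum_i\lambda_i\big(h(A+i)-h(A)\big).$$

*Step 3: Two derivatives of $u$.* From now on, functions inside expectations are evaluated at $O_t$. Taking $h=\varphi_t^2$ and using (4),
$$u'=\mathbb E\sum_j\lambda_jw_j^2.\tag{6}$$
By (4) and (5),
$$\begin{aligned}\mathcal L(\lambda_jw_j^2)&=w_j^2\,\partial_t\lambda_j+2w_j\lambda_j\,\partial_tw_j+\sum_i\big[\lambda_{ij}(w_j+w_{ij})^2-\lambda_i\lambda_jw_j^2\big]\\&=\sum_i\lambda_{ij}w_{ij}^2-2\sum_i(\lambda_{ij}-\lambda_i\lambda_j)w_iw_j.\end{aligned}$$
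Put $\Gamma=\mathbb E\sum_{i,j}\lambda_{ij}w_{ij}^2$ and $K=\mathbb E\sum_{i,j}(\lambda_{ij}-\lambda_i\lambda_j)w_iw_j$. Summing over $j$, and then using (3) and (6), we get
$$u''=\Gamma-2K,\qquad K\le\frac{L-1}{1-t}\,u'.\tag{7}$$

*Step 4: A Bochner identity.* The definition of $\lambda_j$ gives, for any functions $h_j$,
$$\mathbb E\sum_{j\in O_t}h_j(O_t-j)=t\,\mathbb E\sum_j\lambda_jh_j(O_t).\tag{8}$$
Let $G=G_1-G_2$, where $G_1(A)=\sum_{j\in A}w_j(A-j)$ and $G_2(A)=t\sum_j\lambda_j(A)w_j(A)$. By (8),
$$\mathbb E[\varphi_tG]=t\,\mathbb E\sum_j\lambda_jw_j\big(\varphi_t(O_t+j)-\varphi_t(O_t)\big)=tu'.$$
To compute $\mathbb EG^2$, apply (8) once to the diagonal terms of $G_1^2$, twice to its off-diagonal terms, and once to $G_1G_2$:
$$\begin{aligned}\mathbb EG_1^2&=tu'+t^2\,\mathbb E\sum_{i,j}\lambda_{ij}(w_i+w_{ij})(w_j+w_{ij}),\\\mathbb EG_1G_2&=t^2\,\mathbb E\sum_{i,j}\lambda_{ij}\,w_j(w_i+w_{ij}),\\\mathbb EG_2^2&=t^2\,\mathbb E\sum_{i,j}\lambda_i\lambda_jw_iw_j.\end{aligned}$$
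Since $\lambda_{ij}$ and $w_{ij}$ are symmetric, these combine to
$$\mathbb EG^2=tu'+t^2(\Gamma-K).\tag{9}$$

*Step 5: Monotonicity of the frequency.* We may assume that $\varphi(O_{t_1})$ is not almost surely zero. For every $I$,
$$\mathbb E[\varphi_t\mathbf 1\{I\subseteq O_t\}]=(t/t_1)^{|I|}m_I,\qquad m_I=\mathbb E[\varphi(O_{t_1})\mathbf 1\{I\subseteq O_{t_1}\}].\tag{10}$$
Some $m_I$ is nonzero, so $u>0$ on $(0,t_1]$. Put $\nu=tu'/u$. Cauchy–Schwarz gives $\mathbb EG^2\ge(tu')^2/u$. By (7) and (9),
$$t\nu'=\frac{tu'+t^2u''}u-\nu^2=\frac{\mathbb EG^2-t^2K}u-\nu^2\ge-\frac{t^2K}u\ge-\frac{t(L-1)}{1-t}\,\nu.$$
Thus $\nu(t)/(1-t)^{L-1}$ is nondecreasing.

*Step 6: The frequency at zero.* By (10) and inclusion–exclusion,
$$\mu_t(A)\varphi_t(A)=\sum_{I\supseteq A}(-1)^{|I\setminus A|}(t/t_1)^{|I|}m_I.$$
The hypothesis gives $m_I=0$ for $|I|\le k$, so this is $O(t^{\max\{|A|,k+1\}})$ as $t\to0$. On the support, $t^{-|A|}\mu_t(A)\to\mathbb P(A\subseteq\Omega)>0$. Therefore
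$$u(t)=\sum_A\frac{(\mu_t(A)\varphi_t(A))^2}{\mu_t(A)}=O(t^{k+1}).$$
Since $u$ is a nonzero rational function, $\nu(0+)$ equals its order of vanishing at zero, which is at least $k+1$. Step 5 now gives
$$u'(t)\ge(k+1)\frac{(1-t)^{L-1}}t\,u(t),\qquad0<t<t_1.\tag{11}$$
Integrating $u'/u$ from $t_0$ to $t_1$ proves the theorem. ∎

### C.2 Proof of Theorem 3.4

Put $\theta=1-\eta$ and $\theta_0=\theta(1-\delta)$. We may take $O=O_\theta$ and $T=O_{\theta_0}$. With $o(t)=t/(1-t)$, define $\theta_1\in(\theta,1)$ by
$$\frac{o(\theta)}{o(\theta_1)}=\frac{o(\theta_0)}{o(\theta)}=\frac{(1-\delta)\eta}{\eta+\delta-\eta\delta}=:\rho^2.$$
Then $\theta/\theta_1=\theta+\eta\rho^2$, so
$$\eta':=1-\frac\theta{\theta_1}=\frac{\eta\delta}{\eta+\delta-\eta\delta},\qquad\tau=\frac L{\eta'\eta^{L-1}}.$$

*Step 1: Removing the data and the score.* We show that
$$c(O)=\mathbb E[g(O_{\theta_1})\mid O]\quad\text{for some }g\text{ with }\operatorname{Var}g(O_{\theta_1})\le\tfrac14.\tag{12}$$
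Let $h=\mathbb E[f(X_T,Y)\mid\Omega,T]\in[0,1]$. Given $\Omega$, the pair $(O,T)$ is independent of $(X,Y)$. Hence $c(O)=\mathbb E[h\mid O]$.

Condition on $\Omega$. The functions
$$\chi_I^t=\prod_{j\in I}\frac{\mathbf 1\{U_j\le t\}-t}{\sqrt{t(1-t)}},\qquad I\subseteq\Omega,$$
form an orthonormal basis for the functions of $O_t$. For $t<t'$, the indicators $\mathbf 1\{U_j\le t\}$ and $\mathbf 1\{U_j\le t'\}$ have correlation $\sqrt{o(t)/o(t')}$. Consequently
$$\mathbb E[\chi_I^{\theta_0}\mid\Omega,O]=\rho^{|I|}\chi_I^\theta=\mathbb E[\chi_I^{\theta_1}\mid\Omega,O].$$
Expand $h=\sum_Ih_I(\Omega)\chi_I^{\theta_0}$ and set $\tilde h=\sum_Ih_I(\Omega)\chi_I^{\theta_1}$. Then $\tilde h$ has the same mean and variance as $h$, and $\mathbb E[\tilde h\mid O]=c(O)$. Given $O_{\theta_1}$, the set $O$ is independent of $\Omega$. So $g=\mathbb E[\tilde h\mid O_{\theta_1}]$ satisfies (12).

*Step 2: The odds embedding.* Write $g=p+\varphi$, where $p$ is the projection of $g$ on $\mathcal P_k$ in $L^2(\mu_{\theta_1})$. Then $\mathbb E\varphi(O_{\theta_1})^2\le1/4$. By (2), the function $\mathbb E[p(O_{\theta_1})\mid O=\cdot\,]$ belongs to $\mathcal G_k$. It differs from $c$ by $\mathbb E[\varphi(O_{\theta_1})\mid O=\cdot\,]$. Theorem 3.3 now gives the second bound, because
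$$\int_\theta^{\theta_1}\frac{(1-t)^{L-1}}t\,dt\ge\frac{\eta^L-(1-\theta_1)^L}{L\theta_1}\ge\frac{\eta^{L-1}(\theta_1-\theta)}{L\theta_1}=\frac1\tau.$$

*Step 3: An energy bound.* For $t\le\theta$, let $c_t(A)=\mathbb E[g(O_{\theta_1})\mid O_t=A]$ and $v(t)=\mathbb Ec_t(O_t)^2$.

Condition on $O_t=A$. For $j\notin A$, put $y_j=\mathbf 1\{j\in O_{\theta_1}\}$ and $z_j=c_t(A+j)-c_t(A)$. By (2), $y_j$ has mean $\pi_j=(\theta_1-t)\lambda_j$. By (2) and (3),
$$\operatorname{Var}\sum_jz_jy_j=\sum_j\pi_jz_j^2+(\theta_1-t)^2\sum_{i,j}(\lambda_{ij}-\lambda_i\lambda_j)z_iz_j\le L\sum_j\pi_jz_j^2.$$
By (1), the law of $O_{\theta_1}$ given $O_t=A+j$ equals its law given $O_t=A$ and $y_j=1$. Hence $\operatorname{Cov}(g,y_j)=\pi_jz_j$. Cauchy–Schwarz applied to $\sum_j\pi_jz_j^2=\operatorname{Cov}(g,\sum_jz_jy_j)$ gives
$$\sum_j\pi_jz_j^2\le L\operatorname{Var}(g\mid O_t=A).$$
Average over $A$ and apply (6), whose proof did not use orthogonality. This yields
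$$v'(t)\le\frac L{4(\theta_1-\theta)}\le\frac L{4\theta\eta'}.\tag{13}$$

*Step 4: Polynomials.* Now let $\varphi$ be $c$ minus its projection on $\mathcal P_k$ in $L^2(\mu)$, and assume $\varphi\ne0$. Define $\varphi_t$ and $u$ as in Appendix C.1, with $t_1=\theta$.

The function $t\mapsto\mathbb E[\varphi_tc_t]$ equals $\|\varphi\|^2$ at $t=\theta$. As $t\to0$, it tends to $\mathbb E\varphi\cdot\mathbb Ec=0$. By polarization of (6) and Cauchy–Schwarz, its derivative is at most $\sqrt{u'v'}$.

By (11), $u'\ge bu$ on $(0,\theta)$, where $b=(k+1)\eta^{L-1}/\theta$. Thus $\sqrt{u'}\le u'/\sqrt{bu}$. Together with (13), this gives
$$\|\varphi\|^2\le\sqrt{\frac L{4\theta\eta'}}\int_0^\theta\frac{u'}{\sqrt{bu}}\,dt=\sqrt{\frac L{4\theta\eta'}}\cdot\frac{2\|\varphi\|}{\sqrt b}=\|\varphi\|\sqrt{\frac\tau{k+1}}.$$
This is the first bound. ∎

### C.3 Proof of Theorem 3.9

Let $D=\binom dk$ and $\chi_I(x)=\prod_{j\in I}(2x_j-1)$. Draw independent standard Gaussians $a=(a_I)_{|I|=k}$ and set
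$$P_a=D^{-1/2}\sum_{|I|=k}a_I\chi_I,\qquad\mathbb P(Y=0\mid X)=1-\alpha+\bar\alpha\sin P_a(X).$$
Then $F_A(0)=1-\alpha+\bar\alpha H_a(A)$, where $H_a(A)=\mathbb E[\sin P_a(X)\mid O=A]$. Put $\hat\sigma=1-2\hat q\in\{\pm1\}$. The definition of the error gives
$$\operatorname{err}_A(\hat q(A))=\tfrac{\bar\alpha}2\big(|H_a(A)|-\hat\sigma(A)H_a(A)\big).\tag{14}$$

For fixed $x$, the variable $P_a(x)$ is standard Gaussian. Gaussian integration by parts gives $\mathbb E_a[a_I\sin P_a(x)]=(eD)^{-1/2}\chi_I(x)$. A direct calculation shows that $\mathbb E\big[(\mathbb E[2X_j-1\mid O])^2\big]=\frac{1-\eta}{1+\eta}$. Using $|H_a|\le1$, Bessel's inequality and independence of the coordinates,
$$\mathbb E|H_a(O)|\ge\mathbb EH_a(O)^2\ge\frac1{eD}\sum_{|I|=k}\mathbb E\big[(\mathbb E[\chi_I\mid O])^2\big]=\frac1e\Big(\frac{1-\eta}{1+\eta}\Big)^k.$$

Next, condition on the calibration masks and on the randomness of the rule. Both are independent of $a$. All observed covariates equal $1$, so only the $n$ labels remain, and $\hat\sigma$ is one of at most $2^n$ fixed functions.

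For each such function $\sigma$, the map $a\mapsto\mathbb E[\sigma(O)\sin P_a(X)\mid a]$ is odd and $D^{-1/2}$-Lipschitz. By Gaussian concentration, it is centered and sub-Gaussian with variance proxy $1/D$. The expected maximum of $2^n$ such variables is at most $\sqrt{2n\log2/D}$. Averaging (14) over $a$ completes the proof. ∎

### C.4 Proof of Proposition 3.10

Draw independent uniform signs $a_B$, for $B\subseteq[d]$. In each case we construct a binary score and an event that is independent of the signs. On this event, $F_O(0)=1-\alpha+\bar\alpha a_B$ for a sign $a_B$ that is independent of the calibration data and the test mask. Every rule then has conditional expected error $\bar\alpha/2$. It suffices to show that the event has probability at least $1/2$ for $n\le e^{c_0d}$.

(i) Use the model of Section 3.3 with $O=\Omega$ and $\mathbb P(Y=0\mid X)=1-\alpha+\bar\alpha a_\Omega$. The event is that the test mask is new. It has probability at least $1-n2^{-d}$.

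(ii) Use the same labels and score, but let $X=\mathbf 1_\Omega$ with $\Omega$ uniform on a family of $\lceil e^{c_1d}\rceil$ sets. Choose the family so that $|B\setminus B'|\ge d/8$ for any two distinct members. For $c_1<1/64$ and large $d$, a random family has this property with positive probability, by Hoeffding's inequality. Take also $c_1\le\frac1{16}\log(1/\eta)$. Then $O$ lies in a second member with probability at most $2e^{c_1d}\eta^{d/8}\le2e^{-c_1d}$. The event is that this does not happen and that no calibration point has the same $\Omega$. It has probability at least $1-(n+2)e^{-c_1d}$.

(iii) Let $\Omega=[d]$ and let $Y$ be a uniform bit. For each nonempty $B$, draw an independent bit $S_B$ with $\mathbb P(S_B=0)=1-\alpha+\bar\alpha a_B$. Independently for each $B$, draw bits $(X_{j,B})_{j\in B}$ uniformly subject to their sum being $Y+S_B$ modulo $2$. Let $X_j$ encode $(X_{j,B})_{B\ni j}$, and put $S(x_B,y)=y+\sum_{j\in B}x_{j,B}\bmod2$. A record is independent of $a_B$ unless its observed set contains $B$. The event is that no calibration set $O^i$ contains $O$. It has probability at least $1-n(1-\eta+\eta^2)^d$. ∎

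### C.5 Proof of Proposition 4.1

Conditioning on $O_t=A$ multiplies the law of $V$ by a product of functions of single coordinates. This preserves both (a) and (b). The indicators $x_j=\mathbf 1\{j\in\Omega\}$ also remain independent given $V$, with means depending only on $V_j$.

It therefore suffices to prove, for every law of type (a) or (b) and all bounded $h_j$, that
$$\operatorname{Var}\sum_jh_j(V_j)\le L\sum_j\operatorname{Var}h_j(V_j).\tag{15}$$
Indeed, take $h_j=a_j\mathbb E[x_j\mid V_j]$ under the conditioned law. The law of total variance then gives $\operatorname{Var}\sum_ja_jx_j\le L\sum_ja_j^2\operatorname{Var}x_j\le L\sum_ja_j^2\,\mathbb Ex_j$.

In case (a), (15) is Cauchy–Schwarz within each block.

In case (b), we use the decomposition of Bauerschmidt and Bodineau (2019). Fix $\beta'\in(\beta,1)$. Multiples of the identity can be absorbed into the $\omega_j$, so we may assume $0\prec J\preceq\beta'\mathrm{Id}$. Given $V$, draw $\xi\sim N(JV,J)$.

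Given $\xi$, the $V_j$ are independent, with laws proportional to $e^{\xi_jv}\omega_j(dv)$. The negative log-density of $\xi$ has Hessian
$$J^{-1}-\operatorname{diag}\big(\operatorname{Var}(V_j\mid\xi_j)\big)\succeq(1/\beta'-1)\,\mathrm{Id}.$$
The derivative of $\mathbb E[h_j\mid\xi_j]$ is $\operatorname{Cov}(h_j,V_j\mid\xi_j)$, whose square is at most $\operatorname{Var}(h_j\mid\xi_j)$. The law of total variance and the Poincaré inequality for strongly log-concave laws give
$$\operatorname{Var}\sum_jh_j\le\Big(1+\frac{\beta'}{1-\beta'}\Big)\sum_j\mathbb E\operatorname{Var}(h_j\mid\xi_j)\le\frac1{1-\beta'}\sum_j\operatorname{Var}h_j.$$
Letting $\beta'\downarrow\beta$ proves (15). ∎

## D Generalization error

We use two results of Györfi et al. (2002), stated for responses in $[0,1]$ with regression function $c$ and an arbitrary design law. By their Theorem 11.3, least squares over a linear space $\mathcal G$, followed by clipping, satisfies
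$$\mathbb E\|\hat c-c\|^2\le8\inf_{p\in\mathcal G}\|p-c\|^2+C\,\frac{\dim(\mathcal G)\log(en)}n.\tag{16}$$
By their Theorem 11.5, the same bound holds for least squares over any class of $[0,1]$-valued functions, with $\dim(\mathcal G)$ replaced by the VC dimension of its subgraphs.

**Proof of Theorem 3.6.** By construction, $\hat F_A(\hat q)\ge1-\alpha$. If $\hat q\ge1$, then also $\hat F_A(\hat q-1)<1-\alpha$. At most one of the two terms in $\operatorname{err}_A(\hat q)$ is positive, so
$$\operatorname{err}_A(\hat q)\le\max_{0\le s<N}|\hat F_A(s)-F_A(s)|.$$
Consequently
$$R(\hat q)^2\le\sum_{s=0}^{N-1}\mathbb E\big(\hat F_O(s)-F_O(s)\big)^2.\tag{17}$$
Bound each term by (16), and apply Theorem 3.4 with $f=\mathbf 1\{S\le s\}$. This proves both bounds. For independent mask coordinates, use $\mathcal G_k\subseteq\mathcal P_k$. ∎

**Proof of Remark 3.8.** Define the odds features of each candidate to be zero off its support. The subgraphs of the union of the clipped spaces have VC dimension $O((2d+1)^k+\log\mathcal N)$, by Sauer's lemma.

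Replace the law of $\Omega$ by the nearest candidate. Keep the law of $(X,Y)$ given $\Omega$, extending it arbitrarily where it is undefined. The joint law moves by at most $\zeta$ in total variation.

Under the new law, Theorem 3.4 supplies a clipped function whose excess squared loss is at most $\frac14e^{-(k+1)/\tau}$. The loss lies in $[0,1]$, so its excess loss under the true law is larger by at most $2\zeta$. Excess squared loss equals squared $L^2$-distance to the regression function. The VC form of (16), together with (17), completes the proof. ∎
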